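# Circles Are Easy, Arcs Are Hard: The Shape of the Action Set in Planning under Linear Realizability of Optimal Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning with a simulator under linear realizability of the optimal value function is tractable with a fixed number of actions and intractable with polynomially many. We ask what replaces this count when the actions form a compact set $K\subset\mathbb R^m$ and enter the Bellman equation affinely. We answer this completely for two families of sets, and in both the answer is algebraic. Let $d$ be the number of features and $H$ the horizon. For the unit ball of $\ell_p^m$, the query complexity is polynomial if $p/(p-1)$ is an even integer, and is $2^{\Omega(\min(m,\sqrt d,\sqrt H))}$ for every other $p$. For a fixed set cut out by Euclidean balls and half-spaces, it is polynomial if the convex hull of $K$ is the convex hull of finitely many ellipsoids, and is $2^{\Omega(\min(\sqrt d,\sqrt H))}$ otherwise. Thus planning over a circle is tractable, but deleting an arbitrarily short arc makes it exponentially hard. Planning with one scalar action in $[0,1]$ and concave quadratic action-values is also exponentially hard.

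## 1 Introduction

This paper studies the number of simulator queries needed for **online planning** in a Markov decision process (MDP) with horizon $H$, when $d$ known features represent the optimal value function exactly. A planner with **local access** can query only states that it has already met. A planner with **global access** knows all states and features in advance and can query anywhere.

A planner is **$\delta$-sound** for a class $\mathcal M$ if the policy it induces is $\delta$-optimal in every member of $\mathcal M$. We write $\mathcal C_{\rm LA}(\mathcal M,\delta)$ and $\mathcal C_{\rm GA}(\mathcal M,\delta)$ for the least worst-case query cost of such a planner in the two models. Clearly $\mathcal C_{\rm GA}\le\mathcal C_{\rm LA}$.

With $A$ actions, TensorPlan (Weisz et al., 2021b) uses $\mathrm{poly}((dH/\delta)^A,B)$ queries, where $B$ bounds the norm of the unknown parameter. Weisz, Szepesvári and György (2022) proved an exponential lower bound once $A\ge d^{1/4}\wedge H^{1/2}$, where $\wedge$ denotes the minimum.

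Both results measure the action set by counting it. Neither settles the case of a planner that chooses a heading, a throttle setting or a force vector. Discretizing such a set puts a power of $H/\delta$ in the exponent of TensorPlan, while the hard instances use action features that span many dimensions at a single state.

> *Which action sets behave like a few actions?*

Fix a known compact action set $K\subset\mathbb R^m$ with at least two points. We consider three classes of featurized MDPs. In each, rewards lie in $[0,1]$, features lie in the Euclidean unit ball of $\mathbb R^d$, and $\|\theta^\star\|_2\le B$.

- **The $v^\star$-realizable class $\mathcal M^v$.** Here $v^\star(s)=\langle\varphi(s),\theta^\star\rangle$. At every state, the mean reward and the mean feature vector of the next state are affine functions of the action.
- **The $q^\star$-realizable class $\mathcal M^q$.** Transitions are deterministic, $q^\star(s,a)=\langle\varphi_q(s,a),\theta^\star\rangle$, and $\varphi_q(s,\cdot)$ is affine.
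- **The reachable-$v^\star/q^\star$-realizable class $\mathcal M^{v/q}$.** Both identities hold on the reachable states, and $\varphi_q(s,\cdot)$ is affine.

The affine maps may vary arbitrarily with the state. If $K$ is the vertex set of a simplex, every function on $K$ is affine, and we recover the finite-action classes of Weisz et al. (2022).

In all theorems, $\mathcal M$ is any of the three classes, $B\ge1$ and $0<\delta\le1$. Upper bounds hold with local access. Lower bounds hold with global access and deterministic transitions.

**Theorem 1.1 (The $\ell_p$ balls).** *Let $K$ be the unit ball of $\ell_p^m$, where $1\le p\le\infty$, and let $1/p+1/p'=1$. There is a constant $c>0$, depending only on $p$, such that the following hold.*

*(a) If $p'$ is not an even integer (this includes $p'=\infty$), then for $m,d,H,B\ge1/c$ and $\delta\le1/50$,*
$$\mathcal C_{\rm GA}(\mathcal M,\delta)\ge2^{c(m\wedge\sqrt d\wedge\sqrt H)}.$$

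*(b) If $p'$ is an even integer, then*
$$\mathcal C_{\rm LA}(\mathcal M,\delta)\le m^3(2dHB/\delta)^{O(p')}.$$

*(c) The degree in (b) has to grow linearly with $p'$. For even $p'$, $m>p'$, $d\ge1/c$, $H\ge c^{-1}\log^2d$, $B\ge\sqrt d$ and $\delta\le1/50$, we have $\mathcal C_{\rm GA}(\mathcal M,\delta)\ge c\,d^{p'/2}/\log^2d$.*

In the next theorem the action set, and hence its dimension, is fixed. An **ellipsoid** is any affine image of a closed Euclidean ball, so it may be flat or a single point.

**Theorem 1.2 (Sets cut out by spheres and hyperplanes).** *Let the compact set $K$ be a Boolean combination of finitely many open or closed Euclidean balls and half-spaces.*

*(a) If $\operatorname{conv}K$ is not the convex hull of finitely many ellipsoids, then there is $c>0$, depending only on $K$, such that for $d,H,B\ge1/c$ and $\delta\le1/50$,*
$$\mathcal C_{\rm GA}(\mathcal M,\delta)\ge2^{c(\sqrt d\wedge\sqrt H)}.$$

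*(b) If $\operatorname{conv}K$ is the convex hull of $k$ ellipsoids, then $\mathcal C_{\rm LA}(\mathcal M,\delta)\le m^3(2dHB/\delta)^{O(k)}$.*

Both theorems follow from two criteria that apply to any $K$. Let $\operatorname{Aff}(K)$ be the space of affine functions on $K$, with norm $\|g\|=\max_K|g|$. Let $U_j=\{0,1/j,\dots,(j-1)/j\}$.

For $\eta\in(0,1]$, an **$(\eta,j)$-cut conic** of $K$ is a triple $g_0,g_1,g_2\in\operatorname{Aff}(K)$ of norm at most 1 such that
$$\min_K g_2\ge\eta\qquad\text{and}\qquad\min_K\,(g_0+ug_1+u^2g_2)=0\quad\text{for all }u\in U_j. \tag{1}$$
Geometrically, a quadratic family of hyperplanes supports $K$ at $j$ parameter values, but its member at $u=\infty$ stays away from $K$.

**Theorem 1.3 (Lower bound with global access).** *Suppose that $K$ has an $(\eta,j)$-cut conic. Put $L=\lceil20/\eta\rceil$ and $n=Lj$, and let $b$ be an integer with $2^b\ge6L$. If $d\ge4^bn^2$, $H\ge13b^2jn$, $B\ge2^b$ and $\delta\le1/50$, then*
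$$\mathcal C_{\rm GA}(\mathcal M,\delta)+1\ge\frac1{2600\,b^2jn}\left(\frac{2^b}{3L}\right)^j.$$

A **certificate of degree $k\ge1$** for $K$ is a polynomial $P$ on $\operatorname{Aff}(K)$ of degree at most $k$ such that, whenever $\|g\|\le1$,
$$|P(g)|\le1,\qquad P(g)=0\ \text{ if }\min_Kg=0,\qquad |P(g)|\ge\big(\tfrac12\min_Kg\big)^k\ \text{ if }\min_Kg>0. \tag{2}$$

**Theorem 1.4 (Upper bound with local access).** *If $K$ has a certificate of degree $k$, then $\mathcal C_{\rm LA}(\mathcal M,\delta)\le m^3(2dHB/\delta)^{O(k)}$, with a universal constant in the exponent.*

Section 2 discusses these results and earlier work, and Section 3 completes the problem description. Sections 4 and 5 prove Theorems 1.3 and 1.4. Section 6 deduces Theorems 1.1 and 1.2.

## 2 Discussion and related works

Weisz et al. (2021a) showed that linear $q^\star$ does not permit efficient planning with exponentially many actions. Weisz et al. (2022) reduced the number of actions in the lower bound to a polynomial and extended TensorPlan to the three classes above. Table 1 places our results next to these.

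| Source | Action set | Polynomial query complexity? |
|---|---|---|
| Weisz et al. (2021b, 2022) | a fixed number of points | yes |
| Weisz et al. (2022) | $d^{1/4}\wedge H^{1/2}$ vertices of a simplex | no |
| Theorem 1.1 | $\ell_p^m$ balls, $p=2,\frac43,\frac65,\dots$ | yes, also in $m$ |
| Theorem 1.1 | all other $\ell_p^m$ balls, $m$ growing | no |
| Theorem 1.2 | a circle, a union of two discs | yes |
| Theorem 1.2 | a proper circular arc, a half-disc | no |
| Theorem 1.3 | $\{(a,a^2):0\le a\le1\}$ | no |

*Table 1: Query complexity for various action sets.*

Dimension and covering numbers do not predict tractability: a Euclidean ball of any dimension is easy, and a planar half-disc is hard. Nor does tractability pass to subsets. This is possible because realizability is a promise about the maximum over all of $K$, so deleting actions changes the promise. The lower-bound constants deteriorate as the deleted arc shrinks or as $p'$ approaches an even integer.

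The last row of the table is the simplest hard case. Expanding $\frac12(u-a)^2$ in powers of $u$ gives a $(\frac12,j)$-cut conic for every $j$. Hence one scalar action in $[0,1]$, with features quadratic in that action, requires $2^{\Omega(\sqrt d\wedge\sqrt H)}$ queries. With the choice $\sigma(a)=a$ in Section 4, every $q^\star(s,\cdot)$ in the hard instances is a concave polynomial of degree at most two.

Only the actions in $U_j$ are needed for this. As a by-product, we obtain the bound $2^{\Omega(A\wedge\sqrt d\wedge\sqrt H)}$ for finite MDPs with $A$ actions. It replaces the $d^{1/4}$ of Weisz et al. (2022) by $d^{1/2}$, although the action features at each state now lie in a plane.

The closest positive result on continuous actions is due to Jia et al. (2023). They assume a ball structure in the feature space itself, so that every direction of $\mathbb R^d$ can be explored, and they need no simulator. In Theorem 1.1(b), the ball is mapped into the feature space by an arbitrary state-dependent affine map, which may have rank one. The two results are incomparable.

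Agarwal and Zhang (2022) assume that Bellman errors are linear in an embedding of the action, which is close to our affinity assumption. They also require completeness and low Bellman rank. Du et al. (2021) allow any number of actions when $v^\star$ and $q^\star$ are both linear on the entire state space and all features are known.

We borrow several ideas. Hiding a secret behind geometrically shrinking values is due to Weisz et al. (2021a). Rounds of guesses that end on a lucky guess, and the treatment of unreachable states, follow Weisz et al. (2022). The new element of the lower bound is the use of a cut conic to force the shrinkage.

Our planner is TensorPlan with its product over actions replaced by a certificate. For finite $K$, that product, $\prod_{a\in K}g(a)$, is itself a certificate. The exceptional role of even exponents in the geometry of $L_p$ is classical (Neyman, 1984), and it also produces a dichotomy in sketching (Li et al., 2020).

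Our results have limitations. We do not classify all compact sets, and we do not claim that $\sqrt d\wedge\sqrt H$ is the optimal exponent. Realizability is exact, and the upper bound for $\mathcal M^q$ needs deterministic transitions. Finally, we count queries only. Computation is hard even with a constant number of actions (Kane et al., 2022, 2023).

## 3 Notation and problem setup

### 3.1 Notation

Let $[n]=\{1,\dots,n\}$. The oscillation of a function is $\operatorname{osc}f=\max f-\min f$. The support function of a compact set $E$ is $h_E(y)=\max_{a\in E}\langle a,y\rangle$. We write $\operatorname{Ber}$ for the Bernoulli distribution.

### 3.2 Online planning with featurized MDPs

The state space is a standard Borel space, divided into stages $\mathcal S_0,\dots,\mathcal S_{H-1}$ and $\mathcal S_H=\{\bot\}$. From $\mathcal S_h$, the process moves to $\mathcal S_{h+1}\cup\{\bot\}$. The state $\bot$ is absorbing and has zero rewards and zero features. With $r(s,a)$ the mean reward, the optimal values satisfy
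$$v^\star(s)=\max_{a\in K}q^\star(s,a),\qquad q^\star(s,a)=r(s,a)+\mathbb E[v^\star(S')\mid s,a].$$
An identity holds *on the reachable states* if it holds on a set that contains $\mathcal S_0$ and is almost surely closed under transitions.

A query $(s,a)$ returns a fresh sample of the reward and the next state $S'$, together with the features of $S'$. For action features, this means the affine map $\varphi_q(S',\cdot)$.

An episode starts at an arbitrary $s_0\in\mathcal S_0$. At each state of the episode, the planner receives that state and its features, makes queries, and returns an action. It may keep information between calls. It is $\delta$-sound if its expected return is always at least $v^\star(s_0)-\delta$. Its query cost is the largest expected number of queries in one call, over all instances and preceding histories.

## 4 Lower bound (proof of Theorem 1.3)

### 4.1 Overview

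The secret is a string $x$ of $n$ blocks. Each state carries a function of $x$, which will be its optimal value. This function is an average of tables, each depending on at most two blocks, so it lies in a space of dimension at most $4^bn^2$.

In each round, the planner first guesses the secret bit by bit. This pushes every table down, except possibly at the entry that agrees with the guess. The cut conic then lowers that entry. Since $g_2\ge\eta$, no action can avoid this, and the tables become flatter by a constant factor in every round. The final rewards therefore reveal almost nothing about $x$.

By (1), these updates respect the Bellman equation unless the guess has at least $j$ correct blocks. In that rare case, the episode ends early and pays its full value. A sound planner must make such a guess.

### 4.2 The table process

Fix the cut conic and the parameters of Theorem 1.3. Note that $2^b\ge120$. Let $\sigma:K\to[0,1]$ be an affine function that attains both 0 and 1. Let $X=\{0,1\}^{bn}$, viewed as $n$ blocks of $b$ bits.

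For each $(i,i')\in[n]^2$, we maintain a **table** $F_{ii'}:X\to\mathbb R$ that depends only on blocks $i$ and $i'$. Initially every table is the constant $0.9$.

There are $6bj$ rounds. Round $\ell$ has scale $\lambda=\lambda_\ell=\frac1{12}(7/8)^{\ell-1}$. At its start, each table is assigned the **floor** $c_{ii'}=\max F_{ii'}-\lambda$. The round then has two parts.

**Guessing steps.** For $t=1,\dots,bn$, an action $a$ is chosen. Every table whose blocks contain bit $t$ is updated by
$$F_{ii'}(x)\leftarrow c_{ii'}+\big(F_{ii'}(x)-c_{ii'}\big)\big(1-|x_t-\sigma(a)|\big). \tag{3}$$
We record $w_t=1$ if $\sigma(a)\ge1/2$, and $w_t=0$ otherwise. Afterwards, let $e_i(x)\in\{0,1\}$ indicate that $x$ and $w$ agree on all of block $i$.

**Conic steps.** Set $\mu=0$ and perform $L$ further steps. In each, put $\gamma=\lambda/10$ if $\mu<\lambda/5$, and $\gamma=0$ otherwise. The chosen action $a$ then updates all tables and the counter by
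$$F_{ii'}\leftarrow F_{ii'}-\gamma\left(\frac{g_0(a)}{L^2}+\frac{g_1(a)}L\,e_i+g_2(a)\,e_ie_{i'}\right),\qquad \mu\leftarrow\mu+\gamma g_2(a). \tag{4}$$

The process has $T=6bj(bn+L)$ steps, so $T+1\le13b^2jn\le H$. For an action sequence $s$ of length at most $T$, let $f_s$ be the average of the $n^2$ tables after $s$. Write $sa$ for $s$ followed by $a$.

Call $s$ a **leaf** if it has length $T$. Call it **winning for $x$** if its next step is a conic step and $\sum_ie_i(x)\ge j$. Call it **terminal for $x$** if it is a leaf or is winning for $x$.

**Lemma 4.1 (The tables flatten).** *For every action sequence, each table has oscillation at most $\lambda_\ell$ at the start of round $\ell$, and all table values stay in $[0,1]$. At every leaf $s$,*
$$\operatorname{osc}f_s\le2^{-bj}\qquad\text{and}\qquad\max f_s\le0.85.$$

*Proof.* We argue by induction on the rounds. Suppose that $F=F_{ii'}$ starts a round with oscillation at most $\lambda$, maximum $M$ and floor $c=M-\lambda$. Then $F-c\in[0,\lambda]$ throughout the guessing steps.

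After those steps, $F$ is constant on $Z=\{x:e_i(x)e_{i'}(x)=1\}$. Outside $Z$, some relevant bit of $x$ differs from that of $w$, and the corresponding factor in (3) is at most $1/2$. Hence $F-c\in[0,\lambda/2]$ outside $Z$.

A conic step with $\gamma>0$ increases $\mu$ by between $\eta\lambda/10$ and $\lambda/10$. Since $L\ge2/\eta$, the final counter satisfies $0.2\lambda\le\mu\le0.3\lambda$. The values of $\gamma$ sum to at most $\mu/\eta$. The terms of (4) involving $g_0$ and $g_1$ therefore change any entry by a total of at most
$$\frac2L\cdot\frac{0.3\lambda}\eta\le0.03\lambda. \tag{5}$$
The remaining terms subtract $\mu$ on $Z$. Apart from the error (5), $F-c$ thus ends with one value in $[-\mu,\lambda-\mu]$ on $Z$, and values in $[0,\lambda/2]$ elsewhere. Its final oscillation is at most
$$\max(\lambda-\mu,\ \lambda/2+\mu)+0.06\lambda\le0.86\lambda<\tfrac78\lambda.$$
This completes the induction. As $(7/8)^6<1/2$, the oscillation at a leaf is at most $2^{-bj}\lambda_1$.

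The same description shows that $F\in[M-1.33\lambda,\ M+0.03\lambda]$ during the round, and that $\max F\le c+0.83\lambda\le M$ at its end. Since $\sum_\ell\lambda_\ell\le8\lambda_1=2/3$, all values lie between $0.9-1.33\cdot\frac23>0$ and $0.9+0.03\lambda_1<1$.

Finally, let $x$ be uniform on $X$. In round 1, $F-c$ starts as the constant $\lambda_1$. It is multiplied by at least $b$ independent factors of mean $1/2$, so after the guessing steps the mean of $F$ is at most $0.9-0.99\lambda_1$. From then on, only the errors (5) can raise an entry, and they total at most $0.24\lambda_1$. Adding the final oscillation, which is at most $0.01\lambda_1$, gives $\max F\le0.9-0.74\lambda_1<0.85$ at a leaf. Both leaf bounds pass to the average $f_s$. ∎

**Lemma 4.2 (Bellman consistency).** *If $s$ is not a leaf, the tables after $sa$ are affine in $a$. If $s$ is not terminal for $x$, then $\max_{a\in K}f_{sa}(x)=f_s(x)$.*

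*Proof.* The last factor in (3) is $\sigma(a)$ or $1-\sigma(a)$, according to $x_t$. The floors are determined by $s$, and so are $\gamma$ and the $e_i$ in (4). This gives affinity.

In a guessing step, Lemma 4.1 gives $F_{ii'}\ge c_{ii'}$, so no action raises a table. An action with $\sigma(a)=x_t$ leaves every table unchanged at $x$.

In a conic step, put $u=\frac1j\sum_ie_i(x)$. Averaging (4) and using $n=Lj$ gives
$$f_s(x)-f_{sa}(x)=\frac\gamma{L^2}\big(g_0(a)+ug_1(a)+u^2g_2(a)\big).$$
If $s$ is not winning, then $u\in U_j$, and the minimum over $a$ is zero by (1). ∎

### 4.3 The MDP construction and realizability

Let $\varphi(s)$ list the values of every table on every assignment to its blocks, divided by $2^bn$ and padded with zeros to dimension $d$. There are at most $4^bn^2$ such values, so $\|\varphi(s)\|_2\le1$.

For each table, let $\theta_x$ have the entry $2^b/n$ at the assignment given by $x$, and zeros elsewhere. Then
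$$\|\theta_x\|_2=2^b\le B,\qquad\langle\varphi(s),\theta_x\rangle=f_s(x).$$
Put $\varphi_q(s,a)=\varphi(sa)$, which is affine in $a$ by Lemma 4.2. For every $x\in X$, we define two MDPs that start at the empty sequence.

- **The MDP $M_x^v$.** Its states are $\bot$ and all action sequences of length at most $T$. If $s$ is terminal for $x$, every action pays $\operatorname{Ber}(f_s(x))$ and leads to $\bot$. Otherwise, action $a$ pays zero and leads to $sa$.
- **The MDP $M_x^q$.** Its states are $\bot$ and all action sequences of length less than $T$. If $sa$ is terminal for $x$, action $a$ at $s$ pays $\operatorname{Ber}(f_{sa}(x))$ and leads to $\bot$. Otherwise, it pays zero and leads to $sa$.

Transitions are deterministic. The state spaces and features do not depend on $x$.

**Lemma 4.3.** *We have $(M_x^v,\varphi)\in\mathcal M^v$, $(M_x^q,\varphi_q)\in\mathcal M^q$ and $(M_x^q,\varphi,\varphi_q)\in\mathcal M^{v/q}$. The optimal value of the initial state is $0.9$.*

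*Proof.* In $M_x^v$, backward induction with Lemma 4.2 gives $v^\star(s)=f_s(x)$ at every sequence $s$. The mean reward does not depend on the action, and the next feature vector is either identically zero or $\varphi(sa)$. Both are affine in $a$.

In $M_x^q$, we claim that $q^\star(s,a)=f_{sa}(x)$ for all $s$ and $a$. This is immediate if $sa$ is terminal. Otherwise, backward induction and Lemma 4.2 give
$$q^\star(s,a)=\max_{a'}f_{saa'}(x)=f_{sa}(x).$$
No reachable sequence in $M_x^q$ is terminal. Hence Lemma 4.2 also gives $v^\star(s)=f_s(x)$ on reachable sequences. ∎

### 4.4 Bounding the number of queries

*Proof of Theorem 1.3.* Let $(M_x)_{x\in X}$ be the family from Lemma 4.3 that belongs to $\mathcal M$. Take a $\delta$-sound planner with query cost $N$, and put $\varepsilon=(3L/2^b)^j$. For a fixed sequence $s$ and uniform $x$,
$$\Pr(s\text{ is winning for }x)\le\binom nj2^{-bj}\le(eL/2^b)^j\le\varepsilon. \tag{6}$$

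An *interaction* is a query or an actual step, made before the episode reaches $\bot$. An interaction $(s,a)$ with $s\ne\bot$ *tests* one sequence, namely $s$ in $M_x^v$ and $sa$ in $M_x^q$.

Let $\pi_x$ be the probability that the actual episode in $M_x$ ends by testing a winning sequence. Otherwise it ends at a leaf. Soundness and Lemma 4.1 give $0.88\le\pi_x+0.85(1-\pi_x)$, so $\pi_x\ge1/5$.

The expected number of interactions is at most $(T+1)(N+1)$. Set $J=10(T+1)(N+1)$. By Markov's inequality, with probability at least $1/10$, one of the first $\lfloor J\rfloor$ interactions in $M_x$ tests a sequence that is winning for $x$.

Define $M_0$ like $M_x$, except that no sequence is winning and a leaf $s$ pays $\operatorname{Ber}(\bar f_s)$, where $\bar f_s$ is the mean of $f_s$ over $X$. This MDP does not depend on $x$, and global access supplies the same initial information as in $M_x$.

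Couple the runs in $M_0$ and $M_x$ by sharing the planner's randomness and using a common uniform variable for each Bernoulli reward. Suppose that the histories agree and the sequence being tested is not winning for $x$. By Lemma 4.1, the two responses then differ with probability at most $2^{-bj}\le\varepsilon$. Consequently,
$$\tfrac1{10}\le J\varepsilon+\Pr\nolimits_{M_0}\big(\text{one of the first }\lfloor J\rfloor\text{ interactions tests a sequence winning for }x\big).$$
Averaging over $x$ and using (6) gives $1/10\le2J\varepsilon$. Thus $N+1\ge1/(200(T+1)\varepsilon)$, and the theorem follows from $T+1\le13b^2jn$. ∎

**Corollary 4.4.** *For every $\eta\in(0,1]$ there is $c>0$ with the following property. If $K$ has an $(\eta,j)$-cut conic for every $j\le j_0$, where $j_0\le\infty$, and if $j_0,d,H,B\ge1/c$ and $\delta\le1/50$, then $\mathcal C_{\rm GA}(\mathcal M,\delta)\ge2^{c(j_0\wedge\sqrt d\wedge\sqrt H)}$.*

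*Proof.* Take the least admissible $b$, which depends only on $\eta$. The conditions of Theorem 1.3 then allow $j=\Omega(j_0\wedge\sqrt d\wedge\sqrt H)$, and its bound is $\Omega(2^j/j^2)$. ∎

## 5 Extending TensorPlan to certified action sets (proof of Theorem 1.4)

We first treat $\mathcal M^v$. Let $P$ be a certificate of degree $k$, put $\Lambda=12B$, and define the scaled Bellman residual
$$g_{s,\theta}(a)=\frac1\Lambda\Big(\langle\varphi(s),\theta\rangle-r(s,a)-\big\langle\mathbb E[\varphi(S')\mid s,a],\theta\big\rangle\Big).$$
For $\|\theta\|_2\le B$, this is an element of $\operatorname{Aff}(K)$ of norm at most $1/4$. The Bellman equation says that $\min_Kg_{s,\theta^\star}=0$, and so $P(g_{s,\theta^\star})=0$.

### 5.1 Two estimates

If $\|g\|\le1/2$ and $\|e\|=1$, the polynomial $t\mapsto P(g+te)$ is bounded by 1 on $[-1/2,1/2]$. By Bernstein's inequality for polynomials, its derivative at zero is at most $2k$ in absolute value. Hence
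$$|P(g)-P(g')|\le2k\|g-g'\|\qquad\text{whenever }\|g\|,\|g'\|\le1/2. \tag{7}$$

The next lemma is the usual eluder argument (Russo and Van Roy, 2013), stated for matrices.

**Lemma 5.1.** *Let $0<\alpha\le1$, let $D\ge1$ be an integer, and put $N=D\lceil\log_2(7D^2/\alpha^2)\rceil$ and $\beta=\alpha/\sqrt{6N}$. No matrix $Z\in[-1,1]^{N\times N}$ of rank at most $D$ satisfies both $|Z_{ll}|\ge\alpha$ for all $l$ and $|Z_{il}|\le\beta$ for all $i<l$.*

*Proof.* Suppose that $Z$ does. Among its rows, choose a basis of the row space with maximal volume. Cramer's rule gives $Z_{il}=\langle x_i,y_l\rangle$ with $x_i,y_l\in[-1,1]^D$.

Put $\nu=\alpha^2/(6D)$ and $V_l=\nu I+\sum_{i<l}x_ix_i^\top$. Then $y_l^\top V_ly_l\le\nu D+N\beta^2=\alpha^2/3$. By Cauchy–Schwarz, $x_l^\top V_l^{-1}x_l\ge3$, so $\det V_{l+1}\ge4\det V_l$.

Bounding the determinant through the trace gives $4^N\nu^D\le(\nu+N)^D$. With $\ell=N/D$, this implies $4^\ell\le1+6\ell D^2/\alpha^2\le\ell2^\ell$, which is false. ∎

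### 5.2 The planner

Set
$$\varepsilon=\frac\delta{3\Lambda H},\qquad\alpha=(\varepsilon/2)^k,\qquad D=\binom{d+k}k.$$
Take $N$ and $\beta$ from Lemma 5.1, and put
$$\tau=\frac\beta{2k},\qquad n_1=\left\lceil\frac{\log(N/\varepsilon)}\varepsilon\right\rceil,\qquad n_2=\left\lceil\frac{m^2Nn_1H}{\varepsilon\tau^2}\right\rceil.$$

**Estimating a residual.** Let $m'=\dim\operatorname{Aff}(K)\le m+1$. Fix a basis of this space, and choose $a_1,\dots,a_{m'}\in K$ to maximize the absolute determinant of the evaluation matrix. This is a barycentric spanner (Awerbuch and Kleinberg, 2004). By Cramer's rule, there are $\chi_i\in\operatorname{Aff}(K)$ with $\|\chi_i\|\le1$ such that $g=\sum_ig(a_i)\chi_i$ for all $g\in\operatorname{Aff}(K)$.

At a state $s$, query each $a_i$ a total of $n_2$ times. Substitute the empirical means into $g_{s,\theta}(a_i)$ and interpolate. The resulting estimate $\hat g_{s,\theta}$ is affine in $\theta$.

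Let $\Delta_i$ be the error in the empirical mean of the reward and next feature vector at $a_i$. Then $\mathbb E\|\Delta_i\|_2^2\le2/n_2$, and
$$\sup_{\|\theta\|_2\le B}\|\hat g_{s,\theta}-g_{s,\theta}\|\le\frac{\sqrt{1+B^2}}\Lambda\sum_i\|\Delta_i\|_2.$$
The right side has second moment at most $m^2/n_2$. Call the estimate *accurate* if the left side is at most $\tau$. Given the past, an estimate is inaccurate with probability at most $\varepsilon/(Nn_1H)$.

**The policy $\pi_\theta$.** At each state $s$, form a fresh estimate and play a minimizer of $\hat g_{s,\theta}$ over $K$. Call a rollout *flagged* if $\min_K\hat g_{s,\theta}\ge\varepsilon$ at one of its states.

**Choosing $\theta$.** In its first call, at $s_0$, the planner runs the following phases for $l=1,\dots,N$.

1. Choose $\theta_l$ to maximize $\langle\varphi(s_0),\theta\rangle$ subject to $\|\theta\|_2\le B$ and $|Q_i(\theta)|\le\beta$ for all $i<l$.
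2. Simulate $n_1$ independent rollouts of $\pi_{\theta_l}$ from $s_0$.
3. If none is flagged, accept $\theta_l$ and follow $\pi_{\theta_l}$ for the actual episode.
4. Otherwise, take an estimate that caused a flag and store the polynomial $Q_l(\theta)=P(\hat g_{s,\theta})$.

If the constraints become infeasible or nothing is accepted, the planner acts arbitrarily.

This uses only local access. Since $D\le(d+1)^k$, the number of queries in an entire episode is at most
$$(Nn_1+1)H(m+1)n_2\le m^3(2dHB/\delta)^{O(k)}.$$

### 5.3 Soundness

Call $\theta$ *good* if a rollout of $\pi_\theta$ is flagged with probability at most $\varepsilon$. The probability of accepting a parameter that is not good is at most $N(1-\varepsilon)^{n_1}\le\varepsilon$. The probability of an inaccurate estimate during the phases is also at most $\varepsilon$. Suppose that neither event occurs.

By (7), $|Q_i(\theta^\star)|\le2k\tau=\beta$, so $\theta^\star$ is feasible in every phase.

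If all $N$ phases were flagged, consider the matrix $Z_{il}=Q_i(\theta_l)$. Its rank is at most $D$, because the $Q_i$ have degree at most $k$. By (2), its entries lie in $[-1,1]$ and $|Z_{ll}|\ge\alpha$. By step 1, $|Z_{il}|\le\beta$ for $i<l$. This contradicts Lemma 5.1.

A good $\theta$ is therefore accepted, and it satisfies $\langle\varphi(s_0),\theta\rangle\ge v^\star(s_0)$. Telescoping along the episode gives
$$v^\star(s_0)-v^{\pi_\theta}(s_0)\le\langle\varphi(s_0),\theta\rangle-v^{\pi_\theta}(s_0)=\Lambda\,\mathbb E\sum_{h=0}^{H-1}g_{S_h,\theta}(A_h).$$
With probability at least $1-2\varepsilon$, the episode is unflagged and all its estimates are accurate. Each summand is then at most $\varepsilon+\tau\le2\varepsilon$. In all cases, each summand is at most $1/4$. The right side is thus at most $\frac52\Lambda H\varepsilon$.

The two events excluded at the start add at most $2\varepsilon H\le\frac12\Lambda H\varepsilon$ to the expected loss. The total is at most $\delta$, which proves the theorem for $\mathcal M^v$.

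### 5.4 The other two classes

For $\mathcal M^{v/q}$, restrict to the reachable states and split each step in two. At $s$, action $a$ pays zero and leads to a new state $(s,a)$ with features $\varphi_q(s,a)$. At $(s,a)$, every action produces the original reward and transition. The optimal values of these states are $v^\star(s)$ and $q^\star(s,a)$. The new MDP belongs to $\mathcal M^v$ with horizon $2H$.

For $\mathcal M^q$, we use the one-step delay of Weisz et al. (2022). At $s_0$, action $a$ pays zero and leads to $(s_0,a)$. At $(s,a)$, action $a'$ pays the original reward of $(s,a)$ and leads to $(s',a')$, where $s'$ is the deterministic successor. If $s'=\bot$, it leads to $\bot$.

By backward induction, the optimal value of $(s,a)$ is $q^\star(s,a)$. Give this state the features $(0,\varphi_q(s,a))$, and give $s_0$ the features $(1,0)$. The parameter $(v^\star(s_0),\theta^\star)$ realizes the optimal values and has norm at most $2B$. Rewards do not depend on the current action, and next-state features are affine in it. The new MDP thus belongs to $\mathcal M^v$ with horizon $H+1$ and dimension $d+1$.

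In both reductions, a simulated query costs at most one local query to the original MDP. Playing the recorded actions in the original MDP gives the same return. This completes the proof of Theorem 1.4. ∎

## 6 Classifying the action sets (proofs of Theorems 1.1 and 1.2)

### 6.1 The $\ell_p$ balls

Let $K$ be the unit ball of $\ell_p^m$. For $g(a)=t-\langle a,y\rangle$, we have
$$\min_Kg=t-\|y\|_{p'},\qquad\|g\|=|t|+\|y\|_{p'}.$$
If $p'$ is even, then
$$P(g)=t^{p'}-\sum_iy_i^{p'} \tag{8}$$
is a certificate of degree $p'$. The first two conditions in (2) are immediate. The third follows from $t^{p'}-z^{p'}\ge(t-z)^{p'}$ for $t\ge z\ge0$.

For the lower bounds, we construct a plane in $\ell_{p'}^m$ whose norm is Euclidean in $j$ prescribed directions and strictly smaller in another.

**Lemma 6.1.** *There is $\eta>0$, depending only on $p$, such that $K$ has an $(\eta,j)$-cut conic in each of the following cases:*

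- *$p'$ is not an even integer and $j\le m-1$;*
- *$p'$ is an even integer and $j=p'\le m-1$.*

*Proof.* For $u\in[0,1]$, put $y(u)=(2+2u,\ 2u+u^2)$. Its Euclidean length is $2+2u+u^2$, and its angle $\alpha_u$ lies in $[0,\arcsin\frac35]\subset[0,\pi/4]$. We seek a linear map $W:\mathbb R^2\to\mathbb R^m$ and a constant $\kappa<1$, depending only on $p$, such that
$$\|Wy(u)\|_{p'}=2+2u+u^2\quad(u\in U_j),\qquad\|W(0,1)\|_{p'}\le\kappa. \tag{9}$$

If $p'=\infty$, take the vectors $y(u)/\|y(u)\|_2$, $u\in U_j$, as the nonzero rows of $W$. Then (9) holds with $\kappa=3/5$.

Now let $p'<\infty$. On $\pi$-periodic functions, consider the operator
$$(\mathcal Tw)(\alpha)=\frac1\pi\int_0^\pi|\cos(\alpha-\omega)|^{p'}w(\omega)\,d\omega.$$
By Cauchy's beta integral (DLMF, Eq. 5.12.5), it multiplies $e^{2il\omega}$ by
$$c_l=\frac{\Gamma(p'+1)}{2^{p'}\,\Gamma(p'/2+l+1)\,\Gamma(p'/2-l+1)},\qquad l\in\mathbb Z.$$
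We claim that there is a continuous real function $w$, depending only on $p$, such that $\psi=\mathcal Tw$ vanishes at $\alpha_u$ for all $u\in U_j$ and $\psi(\pi/2)=1$.

- If $p'$ is not even, no $c_l$ vanishes, and the reflection and Stirling formulas give $|c_l|\asymp(1+|l|)^{-p'-1}$. Fix a smooth real $\pi$-periodic $\psi$ that vanishes on $[0,\pi/4]$ and has $\psi(\pi/2)=1$. Its Fourier coefficients decay faster than any power. Dividing them by $c_l$ gives an absolutely convergent series for $w$.
- If $p'$ is even, take $\psi(\alpha)=\prod_{u\in U_{p'}}\big(\sin(\alpha-\alpha_u)/\cos\alpha_u\big)$. It involves only the frequencies $2l$ with $|l|\le p'/2$. For these $c_l\ne0$, so we can again divide.

Choose $\xi\in(0,1)$ such that $\rho=1/c_0-\xi w$ is positive. For $y\in\mathbb R^2$ of angle $\alpha$,
$$\frac1\pi\int_0^\pi|y_1\cos\omega+y_2\sin\omega|^{p'}\rho(\omega)\,d\omega=\|y\|_2^{p'}\big(1-\xi\psi(\alpha)\big).$$
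Evaluate these integrals at the $j+1$ vectors $y(u)$, $u\in U_j$, and $(0,1)$. The resulting point of $\mathbb R^{j+1}$ is a positive multiple of a point in the convex hull of the compact curve $\omega\mapsto(|y_1\cos\omega+y_2\sin\omega|^{p'})_y$.

By Carathéodory's theorem for cones, it is a combination of $j+1$ points of this curve, with parameters $\omega_i$ and weights $\rho_i\ge0$. Let $W$ have the rows $\rho_i^{1/p'}(\cos\omega_i,\sin\omega_i)$, padded with zero rows. Then (9) holds with $\kappa=(1-\xi)^{1/p'}$.

It remains to read off the cut conic. Put $z_1(a)=\langle a,W(1,0)\rangle$ and $z_2(a)=\langle a,W(0,1)\rangle$. Since $y(0)=(2,0)$, (9) gives $|z_1|\le1$ and $|z_2|\le\kappa$ on $K$. Define
$$g_0=\frac{1-z_1}3,\qquad g_1=\frac{1-z_1-z_2}3,\qquad g_2=\frac{1-z_2}6.$$
These functions have norm at most 1, and $g_2\ge\eta:=(1-\kappa)/6$. Moreover,
$$6\,(g_0+ug_1+u^2g_2)(a)=2+2u+u^2-\langle a,Wy(u)\rangle.$$
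For $u\in U_j$, the minimum over $K$ is zero by (9). ∎

*Proof of Theorem 1.1.* Part (a) follows from Lemma 6.1 and Corollary 4.4. Part (b) follows from (8) and Theorem 1.4.

For (c), apply Theorem 1.3 with $j=p'$, so that $L$ and $n$ depend only on $p$. Take the largest $b$ with $4^bn^2\le d$. Then $\sqrt d/(2n)\le2^b\le\sqrt d$, the hypotheses hold when $c$ is small enough, and the bound is $\Omega(d^{p'/2}/\log^2d)$. ∎

### 6.2 Sets cut out by spheres and hyperplanes

*Proof of Theorem 1.2(b).* Write the ellipsoids as $\{o_i+M_iz:\|z\|_2\le1\}$, $i\in[k]$. Every $g\in\operatorname{Aff}(K)$ extends uniquely to an affine function on $\operatorname{conv}K$, with the same norm and minimum. Let $P_i(g)$ be the certificate (8), with $p'=2$, applied to $z\mapsto g(o_i+M_iz)$. The minimum of $g$ over $K$ is the least of its minima over the ellipsoids. Therefore $\prod_iP_i$ satisfies (2) with degree $2k$, and Theorem 1.4 applies. ∎

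For part (a), a *disc* will mean a closed Euclidean ball of positive radius in an affine subspace of dimension at least two.

**Lemma 6.2.** *For $K$ as in Theorem 1.2, there is a finite family $\mathcal E$ of points and discs such that the closed cones $C_E=\{y:h_E(y)=h_K(y)\}$, $E\in\mathcal E$, cover $\mathbb R^m$ and all have nonempty interior.*

*Proof.* Consider the spheres and hyperplanes that bound the sets defining $K$. Every nonempty intersection $\Sigma$ of some of them is an affine subspace, a pair of points, or a sphere of positive dimension. The empty subfamily gives $\Sigma=\mathbb R^m$. In these three cases, put into $\mathcal E$ one point of $\Sigma$, both points, or the disc $\operatorname{conv}\Sigma$, respectively.

Fix $y$, and let $a$ maximize $\langle\cdot,y\rangle$ over $K$. Let $\Sigma$ be the intersection of all the bounding surfaces through $a$. Points of $\Sigma$ close to $a$ lie in exactly the same defining sets as $a$, so they belong to $K$. Thus $a$ is a local maximizer on $\Sigma$.

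A linear function with a local maximum on an affine subspace is constant there. On a sphere of positive dimension, its local maxima are global. If $\Sigma$ is a pair of points, then $\{a\}\in\mathcal E$. In each case, $y\in C_E$ for some $E\in\mathcal E$.

Finally, discard those $E$ for which $C_E$ has empty interior. These cones have a nowhere dense union. The union of the remaining cones is closed and dense, so it is still $\mathbb R^m$. ∎

*Proof of Theorem 1.2(a).* If every $E\in\mathcal E$ were contained in $\operatorname{conv}K$, Lemma 6.2 would give $h_K=\max_Eh_E$. Then $\operatorname{conv}K$ would be the convex hull of finitely many ellipsoids. Hence some $E\in\mathcal E$ is not contained in $\operatorname{conv}K$.

This $E$ cannot be a single point $o$. If it were, take $y$ in the interior of $C_E$ and a maximizer $a\in K$ of $\langle\cdot,y\rangle$. The linear function $\langle a-o,\cdot\rangle$ would be nonpositive near $y$ and zero at $y$, forcing $o=a\in K$.

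So $E$ is a disc, and $h_E(y)=\langle o,y\rangle+\|My\|_2$ with $\operatorname{rank}M\ge2$. The interior of $C_E$ and the set $\{h_E>h_K\}$ are both open and nonempty. Choose $y_0$ in the first and $y_1$ in the second, such that $My_0$ and $My_1$ are linearly independent.

On their span, choose a basis $f_1,f_2$ that is orthonormal for $\|M\cdot\|_2$, with $f_2$ a positive multiple of $y_1$. The curve
$$y(z)=2zf_1+(z^2-1)f_2,\qquad z\in\mathbb R,$$
satisfies $\|My(z)\|_2=z^2+1$. It meets every ray of this plane except that of $f_2$, and in particular the ray of $y_0$. Hence $y(z)\in C_E$ on some interval $[z_0,z_0+\iota]$ with $\iota>0$. On this interval, the affine function
$$G_z(a)=z^2+1+\langle o-a,y(z)\rangle$$
has $\min_KG_z=h_E(y(z))-h_K(y(z))=0$. It is quadratic in $z$, with leading coefficient
$$h_E(f_2)-\langle a,f_2\rangle\ge h_E(f_2)-h_K(f_2)>0.$$
Substitute $z=z_0+\iota u$ and divide by the largest norm of the three coefficients. This gives one triple that is an $(\eta,j)$-cut conic for every $j$, with $\eta>0$ depending only on $K$. Corollary 4.4 finishes the proof. ∎

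Part (a) covers every proper circular arc of positive length, and the half-disc. Indeed, suppose that the convex hull of either set were the convex hull of finitely many ellipsoids. One of them would contain infinitely many points of the arc as extreme points. Two distinct ellipses share at most four points, so this ellipsoid would be the whole disc, which is not contained in that convex hull.
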